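# The Nesterov–Spokoiny Acceleration Achieves $o(1/k^2)$ Convergence for Every Step Size Below $2/L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nesterov–Spokoiny Acceleration (NSA) keeps the better of a momentum step and a gradient step. On $L$-smooth convex functions, its momentum branch alone can diverge exponentially once the step size $\eta$ exceeds $4/(3L)$. We show that NSA nevertheless attains an $o(1/k^2)$ rate, with convergent iterates, for every $\eta<2/L$, provided its damping factor $p$ is large enough. This range is sharp. We also determine the required damping up to a logarithm. With $\varepsilon=2-\eta L$, damping of order $\varepsilon^{-2}\log(1/\varepsilon)$ suffices, and damping of order $\varepsilon^{-2}$ is necessary for a uniform $O(1/k^2)$ bound.

**Keywords:** Convex Optimization, Monotone Acceleration, Step Size

## 1. Introduction

We consider the problem
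$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is convex and $L$-smooth and attains its minimum $f^*$ at a point $x^*$. Gradient descent solves it with any step size $\eta\in(0,2/L)$. Nesterov's Accelerated Gradient method (NAG) is faster but less stable: it diverges on a quadratic once $\eta>4/(3L)$.

The NSA algorithm of Peng, Liu and Wang (2023), built on Nesterov and Spokoiny (2017), computes both steps and keeps the one with the lower function value. *Does it have the rate of NAG on the whole step-size range of gradient descent?* Beyond $4/(3L)$, one branch is unstable and the other is not accelerated, and choosing the gradient step does not reset the momentum. Any acceleration must therefore come from the switching itself.

### 1.1 Monotone Accelerated Methods

For $\eta\le 1/L$, NAG converges at rate $O(k^{-2})$ (Nesterov, 1983). With over-damping, its iterates converge (Chambolle and Dossal, 2015) and its rate is $o(k^{-2})$ (Attouch and Peypouquet, 2016). Beck and Teboulle (2009) gave a monotone variant, and Li and Lin (2015) introduced the comparison with a gradient step. Peng et al. (2023) proved function-value and gradient rates for NSA with $p\ge3$ and $\eta\le 2/(3L)$, and the function-value rate also for $\eta=1/L$.

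### 1.2 Long Steps

The earlier approaches to longer steps that we know of change the algorithm. Yamagishi and Yamada (2011) over-relax FISTA and adjust its momentum update; see also Zibetti et al. (2017). Feng and Gao (2021) compute the stability limit $4/(3L)$ of NAG and propose a different scheme with a larger linear stability region. Wang and Peypouquet (2025) analyze a monotone method whose auxiliary step is scaled by a factor $\gamma\le 2-\eta L$. NSA has $\gamma=1$, for which this condition reads $\eta\le1/L$.

### 1.3 Our Contributions

We leave the algorithm unchanged and prove the following, where $\varepsilon=\min\{1,2-\eta L\}$.

1. For every $\eta<2/L$ and $p\ge1000\,\varepsilon^{-2}\log(4/\varepsilon)$, NSA keeps the rates of Peng et al., and its iterates converge (Theorem 1).
2. For small $\varepsilon$ and $p\le10^{-8}\varepsilon^{-2}$, no uniform $O(k^{-2})$ bound holds, even in dimension five (Theorem 2). The critical damping is therefore $\varepsilon^{-2+o(1)}$.
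3. At $\eta=3/(2L)$, a uniform $O(k^{-2})$ bound holds for $p\ge11$ and fails for $p<4$, including the customary $p=3$.

| | Step size | Rate | Monotone | Momentum update adjusted to $\eta L$ |
|---|---|---|---|---|
| Beck and Teboulle (2009) | $\le1/L$ | $O(k^{-2})$ | Yes | No |
| Yamagishi and Yamada (2011) | beyond $1/L$ | $O(k^{-2})$ | Yes | Yes |
| Attouch and Peypouquet (2016) | $<1/L$ | $o(k^{-2})$ | No | No |
| Peng et al. (2023) | $\le1/L$ | $o(k^{-2})$ | Yes | No |
| **This work** | $<2/L$ | $o(k^{-2})$ | Yes | Only through a lower bound on $p$ |

*Table 1: Step sizes with a proved accelerated rate.*

## 2. The NSA Algorithm with Long Steps

Write $Tx=x-\eta\nabla f(x)$.

**Algorithm 1 (NSA).** Pick $x_0=z_0$ and $p>0$, and let $\alpha_k=\frac p{k+p}$. For $k=0,1,2,\dots$:

1. $y_k=(1-\alpha_k)x_k+\alpha_kz_k$.
2. If $f(Ty_k)\le f(Tx_k)$, set $x_{k+1}=Ty_k$ (step $k$ is *accepted*). Otherwise set $x_{k+1}=Tx_k$ (step $k$ is *rejected*).
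3. $z_{k+1}=z_k-\frac\eta{\alpha_k}\nabla f(y_k)$.

**Theorem 1.** *Let $f$ be convex and $L$-smooth with a minimizer $x^*$, and let $\eta\in(0,2/L)$. Suppose that either*

*(a) $p\ge1000\,\varepsilon^{-2}\log(4/\varepsilon)$, or (b) $\eta L\le3/2$ and $p\ge11$.*

*Then the following hold.*

1. *$f(x_k)-f^*\le\dfrac{200p^2\|x_0-x^*\|^2}{\eta k^2}$ for $k\ge1$, and $\lim\limits_{k\to\infty}k^2(f(x_k)-f^*)=0$.*
2. *$\sum_kk^2\big(\|\nabla f(x_k)\|^2+\|\nabla f(y_k)\|^2\big)<\infty$. In particular,*
$$\liminf_{k\to\infty}k^3\log k\log\log k\,\|\nabla f(y_k)\|^2=0 .$$
3. *The sequence $x_k$ converges to a minimizer.*

Let $L'=\max\{L,1/\eta\}$. Replacing $(f,\eta)$ by $(f/L',\eta L')$ does not change the iterates. In the proofs we therefore assume
$$L=1,\qquad \eta\in[1,2),\qquad\varepsilon=2-\eta .$$
The standard facts (A1)–(A4) used below are listed in Appendix A. Put
$$g_k=\nabla f(y_k),\quad h_k=\nabla f(x_k),\quad v_k=y_k-x_k,\quad t_k=1/\alpha_k,\quad\rho_k=t_k/t_{k+1},$$
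$$\delta_k=f(x_k)-f^*,\qquad d_k=\delta_k-\delta_{k+1},\qquad e_k=f(y_k)-f(x_{k+1}).$$
By (A1) and the choice of $x_{k+1}$,
$$d_k\ge f(x_k)-f(Tx_k)\ge\tfrac{\eta\varepsilon}2\|h_k\|^2,\qquad e_k\ge\tfrac{\eta\varepsilon}2\|g_k\|^2. \tag{1}$$
Since $v_k=\alpha_k(z_k-x_k)$, we also have
$$v_{k+1}=\begin{cases}\rho_k(1-\alpha_k)(v_k-\eta g_k)&\text{if step $k$ is accepted,}\\ \rho_k(v_k-\eta g_k+\alpha_k\eta h_k)&\text{if step $k$ is rejected.}\end{cases}\tag{2}$$

For $\eta>1$, the usual Lyapunov argument leaves a positive error at each step. Proposition 1 shows that it is enough to bound the sum of all future errors by a multiple of the current optimality gap.

**Proposition 1.** *Let*
$$Z_k=d_k-e_k+\tfrac\eta2\|g_k\|^2-\tfrac12\min\{\|g_k\|^2,\|g_k-h_k\|^2\}.$$
*Suppose that $Z_k\le W_k-\kappa\|g_k\|^2$, where $\kappa>0$, $W_k\ge0$, and $\sum_{k\ge s}W_k\le\Gamma\delta_s$ for all $s$. If $\chi:=1-\Gamma(2p+1)/p^2>0$, then*
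$$\chi\sum_{k\ge0}t_k\delta_{k+1}+\kappa\sum_{k\ge0}t_k^2\|g_k\|^2\le\frac{1+\Gamma}2\|x_0-x^*\|^2 .$$
*Moreover $\sum_k t_k^2W_k<\infty$, and $\|z_k-x^*\|$ converges for every minimizer $x^*$.*

*Proof.* By (A2),
$$\langle g_k,y_k-x^*\rangle\ge e_k+\delta_{k+1}+\tfrac12\|g_k\|^2,\qquad\langle g_k,v_k\rangle\ge e_k-d_k+\tfrac12\|g_k-h_k\|^2 .$$
Let $E_k=\|z_k-x^*\|^2/(2\eta)$. As $z_k-x^*=(y_k-x^*)+(t_k-1)v_k$,
$$E_{k+1}-E_k=\tfrac\eta2t_k^2\|g_k\|^2-t_k\langle g_k,z_k-x^*\rangle\le t_k^2Z_k-t_k\delta_{k+1}.\tag{3}$$
Write $t_k^2=1+\sum_{s=1}^k(t_s^2-t_{s-1}^2)$, and note that $t_s^2-t_{s-1}^2\le(2p+1)t_{s-1}/p^2$. Exchanging the order of summation gives
$$\sum_{k=0}^Kt_k^2W_k\le\Gamma\delta_0+(1-\chi)\sum_{s=1}^Kt_{s-1}\delta_s.\tag{4}$$
Summing (3) and using $\delta_0\le\frac12\|x_0-x^*\|^2$ proves the inequality. Then (4) gives $\sum t_k^2W_k<\infty$, and $E_k$ converges by (3). ∎

To verify the hypothesis, we follow a run of rejected steps using the Moreau envelope
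$$f_\tau(y)=\min_w\Big\{f(w)+\frac{\|y-w\|^2}{2\tau}\Big\},\qquad\tau=\frac{16}\varepsilon .$$
This function is convex and $f_\tau\le f$. During such a run, $x_k$ takes gradient steps (Lemma 1) and $y_k$ takes perturbed gradient steps (Lemma 2).

**Lemma 1.** *Let $h=\nabla f(x)$, $h'=\nabla f(Tx)$ and $d=f(x)-f(Tx)$. Then*
$$\|h'\|^2\le(1-\varepsilon)\|h\|^2+2\varepsilon d\qquad\text{and}\qquad f(x)-f_\tau(x)\le10d/\varepsilon .$$

*Proof.* By (A2),
$$d\ge\eta\langle h,h'\rangle+\tfrac12\|h-h'\|^2=\tfrac\eta4\|h+h'\|^2+\tfrac\varepsilon4\|h-h'\|^2 .$$
Thus $\|h+h'\|^2\le4d$, and hence $\|h-h'\|^2\ge2\|h\|^2-4d$. Cocoercivity gives $\eta\langle h-h',h\rangle\ge\|h-h'\|^2$, so $\|h\|^2-\|h'\|^2\ge\frac\varepsilon2\|h-h'\|^2$. This proves the first claim, and also $\|h'\|\le\|h\|$.

Averaging the tangent planes at $x$ and $Tx$ gives, for all $w$,
$$f(w)\ge f(Tx)+\tfrac\eta2\langle h,h'\rangle+\tfrac12\langle h+h',w-x\rangle .$$
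Therefore $f_\tau(x)\ge f(Tx)-\frac\eta2\|h\|^2-\frac\tau8\|h+h'\|^2\ge f(x)-d-d/\varepsilon-8d/\varepsilon$. ∎

**Lemma 2.** *Let $g=\nabla f(y)$ and $\hat y=y-\eta(g+b)$, where $b$ is any vector. Then*
$$f_\tau(y)\le f(y)-\big(\tfrac12-\tfrac\varepsilon{32}\big)\|g\|^2,\tag{5}$$
$$f(\hat y)\le f(y)-\tfrac\varepsilon4\|g\|^2+\tfrac4\varepsilon\|b\|^2,\tag{6}$$
$$f_\tau(\hat y)\le f_\tau(y)-\tfrac{\varepsilon^2}{128}\big(f(y)-f_\tau(y)\big)+2\|b\|^2.\tag{7}$$

*Proof.* For (5), take $w=y-g$. For (6), use (A1) to get
$$f(\hat y)-f(y)\le-\tfrac{\eta\varepsilon}2\|g\|^2+\eta\|g\|\|b\|+2\|b\|^2,$$
and then $\|g\|\|b\|\le\frac\varepsilon4\|g\|^2+\frac1\varepsilon\|b\|^2$.

For (7), let $w$ attain $f_\tau(y)$, and let $q=(y-w)/\tau=\nabla f(w)$. Cocoercivity at $y$ and $w$ reads $(\tau+2)\langle g,q\rangle\ge\|g\|^2+(\tau+1)\|q\|^2$. Since $2/\tau=\varepsilon/8$, it follows that
$$(1-\tfrac\varepsilon8)\langle g,q\rangle\ge(1-\tfrac\varepsilon4)\tfrac{\|g\|^2}\tau+\tfrac12\|q\|^2 .$$
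From $\|g+b\|^2\le(1+\frac\varepsilon4)\|g\|^2+\frac5\varepsilon\|b\|^2$ we get
$$\tfrac\eta{2\tau}\|g+b\|^2\le(1-\tfrac\varepsilon4)\tfrac{\|g\|^2}\tau+\tfrac5{16}\|b\|^2 .$$
Using the same $w$ as a candidate for $f_\tau(\hat y)$, we obtain
$$\frac{f_\tau(\hat y)-f_\tau(y)}\eta\le-\langle q,g+b\rangle+\frac\eta{2\tau}\|g+b\|^2\le-\frac\varepsilon8\langle g,q\rangle+\frac{13}{16}\|b\|^2 .$$
Finally, $0\le f(y)-f_\tau(y)\le f(y)-f(w)\le\tau\langle g,q\rangle$. ∎

The next lemma is the main estimate. Write $\Lambda=\log(4/\varepsilon)$ and
$$Y_k=\max\big\{0,\ (\tfrac12-\tfrac\varepsilon4)\|g_k\|^2-e_k\big\}.$$

**Lemma 3.** *If $t_k\le t_{k+1}\le(1+\varepsilon^2/128)\,t_k$ for all $k\ge s$, then $\sum_{k\ge s}Y_k\le220\,\Lambda\varepsilon^{-2}\delta_s$.*

*Proof.* Let $m\ge s$ be the first accepted step, and put $D=\delta_s-\delta_{m+2}$. If there is no such step, put $m=\infty$ and $D=\delta_s$. It suffices to show that
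$$\sum_{k=s}^mY_k\le110\,\Lambda\varepsilon^{-2}D.\tag{8}$$
Indeed, we can then restart at $m+1$, and the successive values of $D$ sum to at most $2\delta_s$.

For $s\le k<m$, equation (2) says that
$$y_{k+1}=\rho_k\hat y_k+(1-\rho_k)x_{k+1},\qquad\hat y_k=y_k-\eta\big(g_k+(1-\alpha_k)h_k\big).\tag{9}$$

*Step 1: a bound on each term.* Let $Q_k=f(x_{k+1})-f_\tau(y_k)$, so that $f(y_k)-f_\tau(y_k)\ge\max\{Q_k,0\}$. For $s\le k<m$, (9), convexity of $f_\tau$ and (7) give
$$Q_{k+1}+d_{k+1}\ge\rho_k\Big(Q_k+\tfrac{\varepsilon^2}{128}\max\{Q_k,0\}-2\|h_k\|^2\Big)\ge Q_k-\frac{4d_k}\varepsilon .$$
The last inequality uses (1) and the hypothesis on $t_k$.

If $m<\infty$, then (7) with $b=0$ and Lemma 1 give $Q_m\le f(x_{m+1})-f_\tau(x_{m+1})\le10d_{m+1}/\varepsilon$. If $m=\infty$, we simply have $Q_k\le\delta_s$. In both cases $Q_k\le B:=10D/\varepsilon$ for $s\le k\le m$. By (5), $Y_k>0$ implies $Y_k+\frac{7\varepsilon}{32}\|g_k\|^2\le Q_k$. Hence
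$$Y_k>0\quad\Longrightarrow\quad Y_k\le\min\{B,\tfrac12\|g_k\|^2\}\ \text{ and }\ e_k\le\tfrac12\|g_k\|^2\le3B/\varepsilon.\tag{10}$$
In particular, we may assume $B>0$.

*Step 2: the perturbation dies out.* Let $n_0=\lceil\frac2\varepsilon\log\frac1\varepsilon\rceil$, so that $(1-\varepsilon)^{n_0}\le\varepsilon^2$. By Lemma 1, $\|h_{k+1}\|^2\le(1-\varepsilon)\|h_k\|^2+2\varepsilon d_k$ for $s\le k<m$. Unrolling this recursion and using (1),
$$\sum_{k=s+n_0}^m\|h_k\|^2\le\varepsilon\|h_s\|^2+2D\le4D.\tag{11}$$

*Step 3: summation.* For $s\le k<m$, (9), convexity of $f$ and (6) give
$$e_{k+1}\le\big(e_k-\tfrac\varepsilon4\|g_k\|^2\big)+\tfrac4\varepsilon\|h_k\|^2+d_{k+1}.$$
Here we dropped the factor $\rho_k\le1$, which is allowed because $e_k\ge\frac\varepsilon4\|g_k\|^2$. Define
$$\psi(e)=B\log\big(1+\min\{e/B,\,3/\varepsilon\}\big),\qquad e\ge0 .$$
This function is nondecreasing and 1-Lipschitz, with values in $[0,B\Lambda]$. If $Y_k>0$, then (10) shows that
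$$\psi(e_k)-\psi\big(e_k-\tfrac\varepsilon4\|g_k\|^2\big)\ge\frac\varepsilon4\|g_k\|^2\cdot\frac B{B+\frac12\|g_k\|^2}\ge\frac\varepsilon4Y_k .$$
If $Y_k=0$, the left side is still nonnegative. Therefore
$$\tfrac\varepsilon4Y_k\le\psi(e_k)-\psi(e_{k+1})+\tfrac4\varepsilon\|h_k\|^2+d_{k+1}.$$
Sum this over $s+n_0\le k<m$ using (11). At most $n_0+1\le2\Lambda/\varepsilon$ terms remain, and each is at most $B$. Thus
$$\sum_{k=s}^mY_k\le\frac{2\Lambda B}\varepsilon+\frac4\varepsilon\Big(B\Lambda+\frac{17D}\varepsilon\Big)=\frac{(60\Lambda+68)D}{\varepsilon^2}.$$
This gives (8), since $\Lambda\ge\log4$. ∎

*Proof of Theorem 1.* For $0<\varsigma<1$, the minimum in $Z_k$ is at least $(1-\varsigma)\|g_k\|^2-(\varsigma^{-1}-1)\|h_k\|^2$.

In case (a), take $\varsigma=\varepsilon/4$. By (1),
$$Z_k\le Y_k+5\varepsilon^{-2}d_k-\tfrac\varepsilon8\|g_k\|^2 .$$
Lemma 3 applies to every $s$ because $p\ge128/\varepsilon^2$. So Proposition 1 holds with $W_k=Y_k+5\varepsilon^{-2}d_k$, $\Gamma=225\Lambda\varepsilon^{-2}$ and $\chi\ge\frac12$.

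In case (b), (1) gives $\frac\eta2\|g_k\|^2-e_k\le\frac38\|g_k\|^2$ and $\|h_k\|^2\le\frac83d_k$. Taking $\varsigma=\frac{10}{41}$ gives $Z_k\le5.2\,d_k-\frac1{328}\|g_k\|^2$. So Proposition 1 holds with $W_k=5.2\,d_k$, $\Gamma=5.2$ and $\chi\ge\frac1{100}$.

In both cases $1+\Gamma\le p$. Since $\delta_k$ is nonincreasing and $\sum_{k<K}t_k\ge K^2/(2p)$, the bound in item 1 follows. Also, $k^2\delta_k$ is at most a constant times $\sum_{k/2\le j\le k}j\delta_j$, which tends to zero. Item 2 follows from Proposition 1 and $W_k\ge d_k\ge\frac\varepsilon2\|h_k\|^2$. Its last assertion uses $\sum1/(k\log k\log\log k)=\infty$, as in Peng et al. (2023).

For item 3 we adapt the argument of Jang and Ryu (2025) and Boţ et al. (2025). Let $\tilde\alpha_k=\alpha_k$ at accepted steps and $\tilde\alpha_k=0$ otherwise. Then
$$x_{k+1}=(1-\tilde\alpha_k)x_k+\tilde\alpha_kz_{k+1}+O(\|h_k\|),\tag{12}$$
and $\sum\|h_k\|<\infty$ by item 2 and Cauchy–Schwarz. As $z_k$ is bounded, so is $x_k$.

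Let $x',x''$ be cluster points of $x_k$, and put $u=x'-x''$. Both are minimizers, so $\|z_k-x'\|^2-\|z_k-x''\|^2$ converges, and hence so does $\langle z_k,u\rangle$. If $\sum\tilde\alpha_k=\infty$, then (12) shows that $\langle x_k,u\rangle$ has the same limit. Otherwise its increments are summable. In both cases $\langle x_k,u\rangle$ converges, which forces $u=0$. ∎

At an arbitrarily small loss in the rate, one damping schedule works for all step sizes.

**Corollary 1.** *Let $0<p_1\le p_2\le\cdots$ tend to infinity, and run Algorithm 1 with $1/\alpha_k=1+\sum_{j=1}^k1/p_j$. Then $f(x_k)-f^*=O(p_k/k^2)$ for every $\eta\in(0,2/L)$.*

*Proof.* The proofs of (3) and Lemma 3 apply to this schedule. Take $\Gamma$ as in case (a). From some index on, the hypothesis of Lemma 3 holds and $\Gamma(t_{k+1}^2-t_k^2)\le t_k/2$. Summing as in (4) from that index gives $\sum t_k\delta_{k+1}<\infty$. Finally, $t_k\ge k/p_K$ for $k\le K$. ∎

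**Remark 1 (the range is sharp).** Let $f(x)=x^2/2$, $x_0=1$ and $\eta>1$. By induction in (2), $(-1)^kv_k\ge0$ and $x_k=(1-\eta)^k$. So NSA does not converge for $\eta\ge2/L$, whatever the value of $p$. If every step is accepted instead, we obtain NAG, and
$$|x_{k+1}|=(\eta-1)\big((1+\beta_k)|x_k|+\beta_k|x_{k-1}|\big)\quad\text{with }\beta_k\to1 .$$
This grows exponentially for $\eta>4/3$, again for every $p$.

## 3. The Damping Required by Long Steps

Let $\mathcal C(\eta,p)$ be the supremum of
$$\frac{k^2(f(x_k)-f^*)}{L\|x_0-x^*\|^2}$$
over all convex $L$-smooth functions in dimension at most five, all minimizers $x^*$, all $x_0\ne x^*$ and all $k$. It is finite under the hypotheses of Theorem 1.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that $\mathcal C(\eta,p)=\infty$ if either*

*(a) $0<\varepsilon\le\varepsilon_0$ and $p\le10^{-8}\varepsilon^{-2}$, or (b) $3/2\le\eta L<2$ and $p<4$.*

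We keep the normalization $L=1$.

### 3.1 A Continuous-time Perspective

If a fraction $\theta$ of the steps is accepted, (2) suggests the system
$$\dot X=\theta V,\qquad\dot V=-\frac{1+\theta p}t\,V-\eta\nabla U(X)\tag{13}$$
for a slowly varying objective $U$. This is the ODE of Su et al. (2016) with friction $(1+\theta p)/t$, which is subcritical when $\theta p<2$ (Attouch et al., 2019).

We make this rigorous by adding fast coordinates that run through a cycle and force rejections. Cycles were used to rule out acceleration of the heavy-ball method by Goujaud et al. (2023). Rotating orbits of Nesterov's flow were used as counterexamples by Ryu (2026).

For a convex 1-smooth function $F$ on $\mathbb R^d$, put $T_F=\mathrm{id}-\eta\nabla F$ and
$$\mathcal A(x,v)=\big(T_F(x+v),\ T_F(x+v)-x\big),\qquad\mathcal R(x,v)=\big(T_Fx,\ T_F(x+v)-x\big),$$
$$\Delta(x,v)=F(T_F(x+v))-F(T_Fx).$$
The maps $\mathcal A$ and $\mathcal R$ are the accepted and rejected steps in the limit $k\to\infty$. Given $a>0$ and $w_0\in\mathbb R^d$, let $S_0=(w_0,0)$ and
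$$S_{i+1}=\mathcal A(S_i)\ \text{ if }\Delta(S_i)<a,\qquad S_{i+1}=\mathcal R(S_i)\ \text{ if }\Delta(S_i)>a .$$
The threshold $a$ represents the decrease offered by the slow coordinates.

We call $(F,a,w_0)$ a *brake with ratio $\theta$* if $\Delta(S_i)\ne a$ for all $i$, and there are integers $i_0\ge0$ and $P\ge1$ such that:

- $S_{i_0+P}=S_{i_0}$;
- the composition of the $P$ maps applied from time $i_0$ is constant near $S_{i_0}$;
- exactly $\theta P\ge1$ of these maps are $\mathcal A$.

**Proposition 2.** *If there is a brake with $d\le2$ and $\theta p<2$, then $\mathcal C(\eta,p)=\infty$.*

**Lemma 4.** *For all sufficiently small $\varepsilon>0$, there is a brake on $\mathbb R^2$ with $\theta<2\cdot10^8\varepsilon^2$.*

Proposition 2 is proved in Section 3.2, and Lemma 4 in Appendix B.

*Proof of Theorem 2.* Case (a) follows from Proposition 2 and Lemma 4.

For case (b), define $F$ on $\mathbb R$ by $F(0)=0$ and $T_F\xi=\max\{-\xi/2,-2\}$. Its second derivative is $\frac3{2\eta}$ for $\xi<4$ and $\frac1\eta$ for $\xi>4$, so $F$ is convex and 1-smooth. With $w_0=-2$ and $a=3/\eta$, the orbit is
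$$(-2,0)\xrightarrow{\mathcal A}(1,3)\xrightarrow{\mathcal A}(-2,-3)\xrightarrow{\mathcal R}(1,\tfrac92)\xrightarrow{\mathcal A}(-2,-3).$$
Indeed, the four values of $\frac{4\eta}3\Delta$ are $0,\frac{15}4,\frac{21}4,\frac{15}4$, while $\frac{4\eta}3a=4$. Near $(1,\frac92)$ we have $\mathcal R\mathcal A(x,v)=(1,4+x/2)$, so $(\mathcal R\mathcal A)^2$ is constant there. This is a brake with $\theta=\frac12$, and Proposition 2 applies. ∎

### 3.2 From a Brake to a Slow Trajectory

*Proof of Proposition 2.* We choose a large number $M$, then an integer horizon $J\ge2$, and finally let $N\to\infty$. Constants written $c,C,C_1$ do not depend on $M,J,N$. Constants in $O(\cdot)$ may depend on $M$ and $J$. Points are written $(u,w)\in\mathbb R^3\times\mathbb R^d$, with $u=(\zeta,s)\in\mathbb R^2\times\mathbb R$.

*Step 1: a slow solution of (13).* Let $b=1+\theta p\in(1,3)$, fix $\nu\in(b-1,2b/3)$, and set
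$$\Psi(r)=j^2r^{2b/\nu-3}-\nu(\nu+1-b)\,r^{1+2/\nu}.$$
Since $0<2b/\nu-3<1+2/\nu$, we can fix $j$ so that $\Psi'>0$ and $\Psi(r)\ge r^{2b/\nu-3}$ on $(0,1]$. Modify $\Psi$ outside $[J^{-\nu}/2,1]$ so that it is $C^1$ with positive derivative, linear near $0$ and affine on $[1,\infty)$. Then
$$U(u)=\frac1{\theta\eta}\int_0^{\|\zeta\|}\Psi(r)\,dr$$
is $C^2$, has bounded Hessian, and is strongly convex in $\zeta$.

Let $\zeta(t)$ be a plane curve with radius $t^{-\nu}$ and angular speed $jt^{2\nu-b}$, and put
$$X(t)=\Big(\zeta(t),\ \theta M\int_1^tr^{-b}\,dr\Big),\qquad V=\dot X/\theta .$$
Substitution in polar coordinates shows that $(X,V)$ solves (13) on $[1,J]$. Moreover,
$$U(X(J))\ge cJ^{-2(b-\nu)},\qquad\text{where }b-\nu<1.\tag{14}$$

The quantity $-\langle\nabla U(X),V\rangle$ is a smooth, positive, increasing function of the radius $t^{-\nu}\le1$. So we can choose a smooth positive function $\varrho\le C$ of $\zeta$, constant outside a compact set, such that
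$$a\,\varrho(X(t))^2=-\langle\nabla U(X(t)),V(t)\rangle,\qquad1\le t\le J.\tag{15}$$

*Step 2: smoothing the brake.* Call the brake's sequence of maps its *pattern*. The maps are Lipschitz, and their composition over a period is locally constant. Hence, for small $\kappa$, any sequence that starts at $S_0$ and follows the pattern with error at most $\kappa$ per step stays within $C\kappa$ of $(S_i)$ forever. Also $\inf_i|\Delta(S_i)-a|>0$, because the orbit is a finite set.

On any ball, $F$ can be approximated in $C^1$ by a function $\tilde F=\mu\|\cdot\|^2+K$, where $K$ is smooth with compact support and $\mu I\preceq\nabla^2\tilde F\preceq(1-\mu)I$ for some $\mu>0$. To see this, take the infimal convolution of $F$ with a large multiple of the norm, and mollify. This gives a smooth, Lipschitz, convex, 1-smooth approximation $F_0$. Set $K=(1-4\mu)\phi(\cdot/R)F_0$, where $\phi$ is a cutoff function. The derivatives of the cutoff contribute $O(1/R)$ to the Hessian, so it suffices to take $\mu$ small and then $R$ large.

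Fix $\tilde F$ close enough to $F$ that the following holds. Every sequence from $S_0$ that follows the pattern for $\tilde F$ with sufficiently small errors is bounded by $C$. Along it, $\tilde\Delta-a$ has the sign required by the pattern and is bounded away from zero.

*Step 3: coupling.* Define
$$f_2(u,w)=N^{-2}U(u)+N^{-3}\varrho(u)^2\,\tilde F\big(N^{3/2}w/\varrho(u)\big).$$
This function does not depend on $s$. Uniformly in space, its Hessian has:

- $\zeta\zeta$-block $N^{-2}\nabla^2_\zeta U+O(N^{-3})$;
- $\zeta w$-block $O(N^{-3/2})$;
- $ww$-block between $\mu I$ and $(1-\mu)I$.

By taking a Schur complement, $f_2$ is convex for large $N$. It is also $(1-\mu/2)$-smooth.

Start at time $k=N$ from
$$x_N=\big(X(1),\ N^{-3/2}\varrho(X(1))w_0\big),\qquad v_N=\big((N-1)N^{-2}V(1),\ 0\big).\tag{16}$$
Run the updates for $f_2$ until time $JN$, choosing the branches according to the pattern. Let $X_k$ and $V_k/N$ be the $u$-parts of $x_k$ and $v_k$, and let $\iota_k\in\{0,1\}$ indicate acceptance. Since $\nabla_uf_2=N^{-2}\nabla U+O(N^{-3})$, equation (2) gives
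$$X_{k+1}=X_k+\frac{\iota_kV_k}N+O(N^{-2}),\qquad V_{k+1}=V_k-\frac{1+p\iota_k}kV_k-\frac\eta N\nabla U(X_k)+O(N^{-2}).$$
One period is thus an Euler step for (13) of length $P/N$, with local error $O(N^{-2})$. By the discrete Gronwall inequality, $(X_k,V_k)=(X,V)(k/N)+O(1/N)$.

Let $\hat S_k$ be the $w$-parts of $(x_k,v_k)$ multiplied by $N^{3/2}/\varrho(X_k)$. At all points used in step $k$, we have $\varrho=\varrho(X_k)(1+O(1/N))$. Hence $\hat S_k$ follows the pattern for $\tilde F$ with errors $O(1/N)$, and Step 2 applies. By (15),
$$\begin{aligned}N^3\big(f_2(Ty_k)-f_2(Tx_k)\big)&=\langle\nabla U(X_k),V_k\rangle+\varrho(X_k)^2\tilde\Delta(\hat S_k)+O(1/N)\\&=\varrho(X_k)^2\big(\tilde\Delta(\hat S_k)-a\big)+O(1/N).\end{aligned}$$
So for large $N$, the test in Algorithm 1 selects exactly the prescribed branches.

*Step 4: reaching (16) from rest.* Let $\omega=(p+2)V(1)/\eta$ and $\Omega=\langle\omega,V(1)\rangle\ge M^2$. Define
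$$\ell(u)=U(X(1))-\Big\langle\omega,\ u-X(1)-\frac{V(1)}{2N}\Big\rangle,\qquad G=U-\ell .$$
Let $\varphi_1=N^{-2}\ell$, whose envelope is $f_1=\varphi_1-\frac12N^{-4}\|\omega\|^2$. Write $f_2=\operatorname{env}\varphi_2$ by (A3). Our objective is the convex 1-smooth function
$$f=\operatorname{env}\max\{\varphi_1,\varphi_2\}.$$

The map $\nabla f_2$ is a contraction, so every point $x$ equals $y-\nabla f_2(y)$ for some $y$. Then $\varphi_2(x)=f_2(y)-\frac12\|y-x\|^2$, and smoothness gives
$$f_2\le\varphi_2\le f_2+\|\nabla f_2\|^2/\mu .$$
All points considered below, and their proximal points, have bounded $u$ and $\|w\|\le CN^{-3/2}$. For large $N$ they therefore satisfy $|\varphi_2-N^{-2}U|\le C_1N^{-3}$. Passing to a proximal point changes $u$ by $O(N^{-2})$. By (A4), the value and gradient of $f$ at these points are those of
$$f_1\ \text{ if }G\le-2C_1/N,\qquad f_2\ \text{ if }G\ge2C_1/N.\tag{17}$$

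For the affine function $f_1$, all steps are accepted, and (2) gives $v_k=((k-1)N^{-2}V(1),0)$ for $k\ge1$. We can thus choose $x_0$, with $u$-part $X(1)-(\frac12+o(1))V(1)$, so that (16) holds.

It remains to check (17) along the run. The gradient of $U$ on bounded sets is bounded independently of $M$ and $J$. So are the $\zeta$-parts of $\omega$, of $X$, and of $V$ on $[1,2]$. For a sufficiently large $M$, independent of $J$, we therefore have the following.

- The points $x_k,Tx_k$ for $k\le N$, and $y_k,Ty_k$ for $k<N$, have $u=X(1)+\lambda V(1)$ with $-1\le\lambda\le O(N^{-2})$. There $G\le C|\lambda|+(\lambda-\frac1{2N})\Omega\le-\frac\Omega{3N}$.
- The points $y_N$ and $Ty_N$ have $u=X(1)+V(1)/N+O(N^{-2})$, so $G\ge\frac\Omega{3N}$. Also $N^3(f(Tx_N)-f(Ty_N))\ge\Omega/2-C>0$. So step $N$ is accepted, as in the pattern.
- On $[1,2]$ we have $\langle\nabla G(X),V\rangle\ge M^2/8-C\ge1$. For $N<k\le2N$, accepted steps therefore raise $G(X_k)$ by at least $\frac1{2N}$, and they occur with bounded gaps. Rejected steps change it by $O(N^{-2})$. Hence $G\ge\frac\Omega{4N}$ at $x_k,y_k,Tx_k,Ty_k$.
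- For $2N\le k\le JN$, these four points have $G\ge\theta M^2/8-C\ge1$.

We also take $M^2\ge8C_1$. Then NSA on $f$ reaches (16) and follows the run of Step 3.

*Step 5: conclusion.* We have $\min\varphi_2=\min f_2=O(N^{-3})$. The minimum is attained on a line $\{(\zeta^*,s,w^*):s\in\mathbb R\}$, where $(\zeta^*,w^*)\to0$ as $N\to\infty$. For some $s$ independent of $J$ and $N$, we have $\ell(\zeta^*,s)\le-1$, so the corresponding point minimizes $f$. Thus $\|x_0-x^*\|$ is bounded independently of $J$ for large $N$.

At $k=JN$,
$$k^2(f(x_k)-f^*)\to J^2U(X(J))\qquad\text{as }N\to\infty .$$
By (14), this limit is unbounded in $J$. ∎

## 4. Conclusion

The descent test in NSA stabilizes an exponentially unstable momentum method and preserves its $o(k^{-2})$ rate on the full step-size range of gradient descent. As $\eta\to2/L$, this requires a damping factor $(2-\eta L)^{-2+o(1)}$.

We have not optimized the constants, and we do not claim that long steps improve the worst-case constant. Theorem 2 rules out bounds that are uniform over objectives, but it does not exhibit a single objective with a slower asymptotic rate. The logarithmic gap between Theorems 1 and 2 remains open, as does the extension to composite objectives.

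## Appendix A. Standard Facts on Smooth Convex Functions

A function is $L$-smooth if its gradient is $L$-Lipschitz. Every convex 1-smooth $f$ satisfies the following two inequalities (Nesterov, 2018, Theorem 2.1.5).

**(A1)** $f(w)\le f(x)+\langle\nabla f(x),w-x\rangle+\frac12\|w-x\|^2$.

**(A2)** $f(w)\ge f(x)+\langle\nabla f(x),w-x\rangle+\frac12\|\nabla f(w)-\nabla f(x)\|^2$.

Adding two copies of (A2) gives cocoercivity: $\langle\nabla f(w)-\nabla f(x),w-x\rangle\ge\|\nabla f(w)-\nabla f(x)\|^2$.

For a closed proper convex $\varphi$, let $\operatorname{env}\varphi(y)=\min_u\{\varphi(u)+\frac12\|y-u\|^2\}$, and let $\operatorname{prox}_\varphi(y)$ be the minimizing point.

**(A3)** The function $\operatorname{env}\varphi$ is convex and 1-smooth, with gradient $\mathrm{id}-\operatorname{prox}_\varphi$. It has the same minimizers and minimum value as $\varphi$. Every convex 1-smooth function is such an envelope (Bauschke and Combettes, 2017, Chapters 12 and 18).

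**(A4)** If $\varphi_1\ge\varphi_2$ at $\operatorname{prox}_{\varphi_1}(y)$, then $\operatorname{env}\max\{\varphi_1,\varphi_2\}$ and $\operatorname{env}\varphi_1$ have the same value and gradient at $y$. This holds because the same point attains both minima.

## Appendix B. Proof of Lemma 4

The brake works by resonance. During rejections, an oscillation of size $1$ in $x$ drives an oscillation of size $1/\varepsilon$ in $y$. This pushes $y$ up a shallow slope, and acceptance resumes only after about $\varepsilon^{-2}$ steps. Two walls then return the state to its starting point.

All asymptotic notation below refers to $\varepsilon\to0$.

**The function.** Put
$$\gamma=10^{-3},\quad H=\gamma/\varepsilon,\quad\beta=\gamma\varepsilon^2,\quad r=1-\varepsilon,\quad\lambda(\sigma)=\gamma\varepsilon+\beta\sigma,\quad w_0=(1,0).$$
Let $F=\operatorname{env}\max\{\psi_1,\psi_2\}$, where the closed convex functions $\psi_1,\psi_2$ are
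$$\psi_1(\xi,\sigma)=\begin{cases}\dfrac{\xi^2}{2\lambda(\sigma)}+\dfrac\sigma H,&-H\le\sigma\le1.05H,\\+\infty,&\text{otherwise,}\end{cases}$$
$$\psi_2(\xi,\sigma)=\frac{(\xi-1)^2+\min\{\sigma,0\}^2-H^2/100}{2r}.$$
We compute $T_F$ in three regions.

*Region I: $|\xi|\le1/\varepsilon$ and $-0.07H\le\sigma\le1.03H$.* The proximal point of $\psi_1$ is $u=(\xi,\sigma)-g$, where
$$g_\xi=\frac\xi{1+\lambda(u_\sigma)},\qquad g_\sigma=\frac1H-\frac\beta2g_\xi^2 .$$
These optimality equations have a solution with $|g_\sigma|\le1$ by the intermediate value theorem. At that solution $|u_\xi|\le1$ and $\psi_2(u)<-1\le\psi_1(u)$, so $\nabla F=g$ by (A4). Thus $T_F$ multiplies $\xi$ by a factor in $[-r,-r_-]$, where $r_-=1-1.003\varepsilon$. Also,
$$F(\xi,\sigma)=\psi_1(u)+\tfrac12\|g\|^2=\big(\tfrac12+O(\varepsilon)\big)\xi^2+\frac\sigma H-\frac1{2H^2}.\tag{18}$$

*Region II: $|\xi|\le1$ and $\sigma\ge1.1H$.* The proximal point of $\psi_1$ has $u_\sigma=1.05H$, and again $\psi_2(u)<\psi_1(u)$. So $T_F$ does not increase $|\xi|$, and it maps $\sigma$ to $1.05H-r(\sigma-1.05H)$.

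*Region III: $|\xi|\le3$ and $-0.5H\le\sigma\le-0.22H$.* The proximal point of $\psi_2$ at $w=(\xi,\sigma)$ is $u=(w_0+rw)/\eta$, and $-H/4\le u_\sigma\le-0.109H$. Hence $\psi_2(u)\ge9\cdot10^{-4}H^2$, while $\psi_1(u)=O(1/\varepsilon)$. By (A4), $T_F\equiv w_0$ on this region.

**The orbit.** Let $m=\lfloor H^2/40\rfloor$. Starting from $S_0=(w_0,0)$, apply $\mathcal A$ at step $0$, $\mathcal R$ at steps $1,\dots,m-1$, and $\mathcal A$ at steps $m,\dots,m+3$. We will choose $a$ to match this pattern. Write $S_i=(x_i,v_i)$, $y_i=x_i+v_i$ and $\Delta_i=\Delta(S_i)$. Note that $\mathcal A(S_0)=\mathcal R(S_0)$.

For $i\le m$, let $(-1)^iA_i$ and $(-1)^iB_i$ be the $\xi$-coordinates of $x_i$ and $y_i$. As long as the orbit stays in Region I,
$$A_0=B_0=1,\qquad A_{i+1}=r_iA_i,\qquad B_{i+1}=r_i'B_i+(1+r_i)A_i,$$
with $r_i,r_i'\in[r_-,r]$. Comparison with constant coefficients gives
$$0<A_i\le r^i,\qquad(2i+1)r_-^i\le B_i\le(2i+1)r^{i-1}<1/\varepsilon.\tag{19}$$
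The $\sigma$-coordinates satisfy
$$x_{i,\sigma}=-\frac{\eta i}H+O(\varepsilon),\qquad v_{i,\sigma}=\Sigma_i-\frac{\eta i}H,\qquad\Sigma_i=\beta\sum_{l<i}(1+O(\varepsilon))B_l^2 .$$
For fixed $c>0$, we have $\sum_l(2l+1)^2(1-c\varepsilon)^{2l}\sim(c\varepsilon)^{-3}$. Since $\beta\varepsilon^{-3}=H$, it follows that $0\le\Sigma_i\le1.01H$, and that $\Sigma_i\ge0.99H$ for $i\ge m/2$. Also $\eta m/H\sim H/20$. By induction, $x_i$, $y_i$ and their images under $T_F$ therefore lie in Region I for all $i\le m$.

**The rejections.** By (18), for $i\le m$,
$$\Delta_i=\big(\tfrac12+O(\varepsilon)\big)B_i^2-\big(\tfrac12+O(\varepsilon)\big)A_i^2+\frac{\Sigma_i}H-\frac{\eta i}{H^2}.$$
Let $\varsigma=\Sigma_m/H\in[0.99,1.01]$, so that $\Delta_m=\varsigma-0.05+o(1)$. Using (19), fix an absolute constant $K_0$ such that $A_i^2\le0.01$ and $\Sigma_m-\Sigma_i\le0.01H$ for $K_0/\varepsilon\le i\le m$. We claim that $\Delta_i>\Delta_m$ for $1\le i<m$.

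- For $1\le i\le K_0/\varepsilon$, the lower bound on $B_i$ in (19) is log-concave in $i$, so it is smallest at an endpoint. Hence $B_i\ge3-o(1)$ and $\Delta_i\ge4-o(1)$.
- For $K_0/\varepsilon<i\le m/2$, we have $\Delta_i-\Delta_m\ge0.025-0.02-o(1)$.
- For $m/2<i<m$, the quantities $A_i,B_i,A_m,B_m$ and $\Sigma_m-\Sigma_i$ are exponentially small in $1/\varepsilon$, while $\eta(m-i)/H^2\ge H^{-2}$.

Choose $a$ with $\Delta_m<a<\min_{1\le i<m}\Delta_i$. Then $a>0.9>\Delta_0=0$.

**The return.** After an accepted step, $y_{i+1}=2x_{i+1}-x_i$. The points in the following table have $\xi=o(1)$, and their values of $\sigma/H$ are given up to $o(1)$.

| Point | $x_m$ | $x_{m+1}$ | $y_{m+1}$ | $x_{m+2}$ | $y_{m+2}$ |
|---|---|---|---|---|---|
| $\sigma/H$ | $-0.05$ | $\varsigma-0.1$ | $2\varsigma-0.15$ | $2.25-2\varsigma$ | $4.6-5\varsigma$ |
| Region | I | I | II | I | III |

Thus $x_{m+3}=w_0$. The point $y_{m+3}=2w_0-x_{m+2}$ also lies in Region III, so $S_{m+4}=(w_0,0)=S_0$. By (18),
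$$\Delta_{m+1}<0,\qquad\Delta_{m+2}<\tfrac12,\qquad\Delta_{m+3}=o(1).$$
All three values are below $a$, so the threshold $a$ generates the prescribed pattern.

Both $y_{m+2}$ and $y_{m+3}$ are interior points of Region III. The composition of the $m+4$ maps is therefore constant near $S_0$. Hence $(F,a,w_0)$ is a brake with
$$\theta=\frac5{m+4}<\frac{200}{H^2}=2\cdot10^8\varepsilon^2 .\qquad∎$$
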